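# Confidence Intervals for the Prediction Error of Gaussian-Kernel Support Vector Machines with Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian (RBF) kernel is the usual choice for a support vector machine (SVM). Jiang, Zhang and Cai (2008) developed interval estimators for the SVM prediction error with finite-dimensional kernels and left the RBF case open. In this paper, we settle that case for almost every smooth distribution with overlapping classes on a cube. The loss is the hinge loss, the bandwidth and dimension are fixed, and the penalty may vanish at any polynomial rate. We obtain a uniform Bahadur representation of the classifier and prove that its training and cross-validation errors are asymptotically normal around the expected prediction error. The perturbation-resampling interval has coverage error at most $n^{-1/8+\delta}$ for every $\delta>0$. After a vanishing random linear term is added to the objective, these conclusions hold for every distribution in the class. Nothing is assumed about the population solution: its curvature and the regularity of its level sets are proved.

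**Keywords:** Bahadur representation, cross-validation, Gaussian kernel, perturbation-resampling, support vector machine

## 1. Introduction

An estimated error rate is of limited use without a measure of its sampling variability. For SVMs with finite-dimensional kernels, Jiang et al. (2008) showed that the cross-validated error is asymptotically normal around the expected prediction error. They approximated its distribution by refitting with random weights. Their argument needs a finite VC dimension and a limiting parameter with a nonsingular Hessian, and they left open whether the conclusions extend to the RBF kernel.

Several lines of work bear on this question. Koo et al. (2008) gave a Bahadur representation for the linear SVM. Hable (2012) and Christmann and Hable (2013) obtained normal limits and bootstrap consistency for general kernels, with smooth losses and a penalty that stays away from zero. Bayle et al. (2020) and Austern and Zhou (2020) proved central limit theorems for cross-validation under stability conditions, and Cai et al. (2023) justified a bootstrap under regularity conditions on the fitted model. The classical stability bound for SVMs (Bousquet and Elisseeff, 2002) does not tend to zero when the cost parameter is constant. Du et al. (2026) treat arbitrary learners, but their target is the realized error of the fold classifiers. For the expected error, assumption-free inference is severely limited (Luo and Barber, 2024).

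The RBF kernel with a vanishing penalty presents two difficulties. First, approximation with a fixed bandwidth is in general only logarithmically fast (Smale and Zhou, 2003), so convergence to the Bayes rule does not control fluctuations of order $n^{-1/2}$. Second, the Bayes rule takes the values $\pm1$, which are exactly the kinks of the hinge loss. The population solution therefore approaches a function at which the risk has no Hessian.

In this article, we prove the conclusions of Jiang et al. in this setting, for almost every distribution. The main step shows that the population solution degenerates more slowly than any power of $n$. To our knowledge, this is the first distribution theory for the expected prediction error of the hinge-loss SVM with a fixed Gaussian kernel and a polynomially vanishing penalty.

The idea that a generic linear term makes an optimization problem regular goes back to Spingarn and Rockafellar (1979). Related uses of random perturbations are smoothed analysis (Spielman and Teng, 2004) and objective perturbation (Chaudhuri et al., 2011). Putter and van Zwet (1996) studied resampling outside small exceptional sets of distributions. Here we need quantitative regularity along a degenerating sequence of problems. We obtain it with an auxiliary polynomial, constructed by the method of Bombieri (1970) and Demailly (1992).

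## 2. Estimating the Prediction Error of Gaussian-Kernel Classifiers

This section defines the classifier, the target and the point estimators.

### 2.1 Notation and Construction of the Classifier

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent with law $P$ on $\Omega\times\{-1,1\}$, where $\Omega=[0,1]^d$. Integrals, the inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_p$ refer to Lebesgue measure on $\Omega$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp(-|x-x'|^2/2\sigma^2)$. Let $\mathcal F$ consist of the functions $f=h+b_0$ with $h\in\mathcal H$ and $b_0\in\mathbb R$, and put $J(f)=\|h\|_{\mathcal H}^2$. For $z=(x,y)$, define

$$\ell(f;z)=[1-yf(x)]_++\lambda J(f)-\langle t,f\rangle. \tag{1}$$

The ordinary SVM has $t=0$, and its cost parameter is $1/(2n\lambda)$. We call the function $t$ a *tilt*.

Let $\hat f$ be any minimizer of $\sum_i\ell(f;Z_i)$ over $\mathcal F$, or zero if there is none. Let $f_t$ be the minimizer of $Q_t(f)=E\ell(f;Z)$ with the smallest intercept.

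### 2.2 Point Estimators

Write $e_f(z)=I\{y\ne\operatorname{sign}f(x)\}$, with $\operatorname{sign}0=1$, and $R(f)=Ee_f(Z)$. The target and the training error are

$$D_0=ER(\hat f),\qquad \hat D=n^{-1}\sum_i e_{\hat f}(Z_i).$$

These are half the absolute errors used by Jiang et al.

For fixed $K\ge2$, let $\hat{\mathcal D}$ be the $K$-fold cross-validation error. The folds are independent of the data and their sizes differ by at most one. All fits use the same $\lambda$ and $t$. Thus the cost parameter is multiplied by about $K/(K-1)$ when a fold is left out.

## 3. Interval Estimators for the Prediction Error

We first list the properties to be established and then describe the distributions for which they hold. Fix $\delta>0$. We write $U\simeq V$ if $|U-V|\le n^{-1/8+\delta}$ with probability at least $1-n^{-2}$.

### 3.1 Large Sample Properties of the Estimators

Put $W=n^{1/2}(\hat D-D_0)$ and $\mathcal W=n^{1/2}(\hat{\mathcal D}-D_0)$.

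**(P1)** There is a mean zero, $\mathcal F$-valued function $\psi_n(z)$ with $\|\psi_n(z)\|_\infty\le n^\delta$ such that, in the supremum norm,

$$n^{1/2}(\hat f-f_t)\simeq n^{-1/2}\sum_i\psi_n(Z_i).$$

**(P2)** There are mean zero variables $\eta_i=\eta_n(Z_i)$, with $|\eta_i|\le n^\delta$ and standard deviation $s_n\ge n^{-\delta}$, such that

$$W\simeq n^{-1/2}\sum_i\eta_i,\qquad \mathcal W\simeq n^{-1/2}\sum_i\eta_i .$$

The laws of $W/s_n$ and $\mathcal W/s_n$ are within $n^{-1/8+\delta}$ of the standard normal in Kolmogorov distance. Moreover,

$$n^{1/2}\{\hat D-R(\hat f)\}\simeq n^{-1/2}\sum_i\{e_{f_t}(Z_i)-R(f_t)\}.$$

The last relation says that, to first order, the training error estimates the error of the fitted classifier as well as an independent test set of size $n$ would.

### 3.2 Perturbation-Resampling Procedure

We use the procedure of Jiang et al. Draw independent standard exponential weights $G_i$, let $f^*$ minimize $\sum_iG_i\ell(f;Z_i)$, and set

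$$W^*=n^{-1/2}\sum_i\{e_{f^*}(Z_i)-\hat D\}G_i.$$

With $\hat q_\alpha$ the $\alpha$-quantile of $W^*$ given the data, the interval is

$$[\hat{\mathcal D}-n^{-1/2}\hat q_{1-\alpha/2},\ \hat{\mathcal D}-n^{-1/2}\hat q_{\alpha/2}]. \tag{2}$$

**(P3)** We have $W^*\simeq n^{-1/2}\sum_i(G_i-1)(\eta_i-\bar\eta)$, where $\bar\eta$ is the sample mean. With probability at least $1-1/n$, the conditional law of $W^*/s_n$ is within $n^{-1/8+\delta}$ of the standard normal. The probability that (2) contains $D_0$ is within $n^{-1/8+\delta}$ of $1-\alpha$.

### 3.3 Distributions for Which the Procedure Is Valid

Let $\mathcal P(B)$ be the class of laws $P(dx,y)=p_y(x)\,dx$ such that $p_+$ and $p_-$ are $B$-Lipschitz and

$$1/B\le p_\pm\le B,\qquad \int[p_+-p_-]_+\ge1/B,\qquad \int[p_--p_+]_+\ge1/B.$$

Thus the classes overlap and the Bayes rule is not constant.

To define "almost every", start from any such pair $p^0_\pm$. Let $\varphi_j$, $j\in\{0,1,\dots\}^d$, be the orthonormal product Legendre polynomials on $\Omega$, with total degree $|j|$. Let $\Pi$ be the law of the random distribution

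$$p_y=p_y^0+\theta\sum_j(1+|j|)^{-a}\xi_{yj}\varphi_j. \tag{3}$$

The $\xi_{yj}$ are independent and uniform on $[-1,1]$, except that $\xi_{-,0}=-\xi_{+,0}$. The exponent $a\ge2d+2$ is arbitrary. The amplitude $\theta>0$ is any number small enough that all the laws (3) lie in one class $\mathcal P(B)$. The perturbation does not depend on $n$, and it can be arbitrarily small in any given $C^r$ norm. Since the center is arbitrary, this is the notion of prevalence of Hunt et al. (1992).

**Theorem 4** of Appendix D is our main result. It gives $\lambda_0=\lambda_0(d,\sigma,B)>0$ such that the following hold for all $A,L,\delta>0$.

**(i) Ordinary SVM.** For all large $n$ and each $\lambda\in[n^{-A},\lambda_0]$, the laws $P$ for which (P1)–(P3) do not all hold lie in a set of $\Pi$-measure at most $(\log n)^{-L}$.

**(ii) Ordinary SVM, almost every law.** Let $\Lambda\subset(0,1]$ have at most $(\log n)^{O(1)}$ elements above $1/n$. For $\Pi$-almost every $P$, properties (P1)–(P3) hold for all large $n$ and all $\lambda\in\Lambda\cap[n^{-A},\lambda_0]$.

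**(iii) Tilted SVM, every law.** Put

$$m=\frac{\log n}{\log\log n},\qquad N=\lceil(A+12)m\rceil,\qquad \tau=m^{-b}, \tag{4}$$

where $b\ge2d+3$ is arbitrary. Let $t=\sum_{|j|\le N}t_j\varphi_j$ have independent $\mathcal N(0,\tau^2)$ coefficients, drawn once and then held fixed. For all large $n$, every $P\in\mathcal P(B)$ and every $\lambda\in[n^{-A},\lambda_0]$, properties (P1)–(P3) hold with probability at least $1-(\log n)^{-L}$ over $t$.

In (ii), $\Lambda$ may be the powers of two, or all numbers with a given number of significant digits. Constant and polynomially growing costs are therefore covered once $\lambda$ is rounded. In (iii), $D_0$ is the expected error of the classifier with the realized tilt.

### 3.4 Comparing Models Based on Interval Estimates

Consider two SVMs with different bandwidths or penalties, perturbed with the same weights. Subtracting their expansions in (P2) and (P3) gives expansions for the difference of their errors. Let $s_\Delta$ be the standard deviation of the difference of the two influence functions.

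Both classifiers may approach the Bayes rule, so $s_\Delta$ may tend to zero. The polynomial remainders allow for this. If $s_\Delta\ge n^{-1/9}$, the Berry–Esseen theorem shows that the analogue of (2) has asymptotically exact coverage. Otherwise, the estimation error and the length of the interval are both $O_p(n^{-1/2-1/9})$, and so is the distance of each endpoint from the estimate. Hence, for each fixed $\alpha$, widening the interval by $n^{-3/5}$ on each side gives asymptotic coverage at least $1-\alpha$ in both cases.

## 4. Discussion

The procedure of Jiang et al. remains valid for the RBF kernel in the sense of Section 3.3, although the function class has infinite VC dimension and there is no regular limiting parameter. The proof uses the Gaussian kernel through a separation of scales. Relevant functions are close to polynomials of degree $O(m)$. For these, exponential constants $C^m$ are $n^{o(1)}$, whereas $m^m$ is nearly $n$.

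We have not determined whether the exceptional set in (ii) is empty, or whether $s_n$ converges. The resampling procedure does not need the latter. The results are asymptotic in a fixed dimension, and the proof gives no practical bound on the sample size required. Separated classes and shrinking bandwidths are not covered.

## Appendix A. Approximation by Polynomials

Throughout, $C$ denotes constants depending only on $d,\sigma,A,B,K$ and the parameters of $\Pi$. Statements are for large $n$. The threshold may also depend on the exponents $\epsilon,\delta,L,b$, but not on $P\in\mathcal P(B)$, on $\lambda\in[n^{-A},\lambda_0]$, or on $t$. We take $\lambda_0\le1$ and use repeatedly that

$$m^m=n^{1-o(1)},\qquad C^m=n^{o(1)},\qquad \log n\le m^2 .$$

For a polynomial $u$ of total degree at most $k$, where $1\le k\le2N$, the classical inequalities of Markov, Nikolskii and Bernstein give

$$\|u\|_{C^r}\le m^{C_r}\|u\|_1,\qquad |u(\zeta)|\le\{C(1+|\zeta|)\}^k\|u\|_\infty\quad(\zeta\in\mathbb C^d). \tag{5}$$

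For any center $x_0$, the space $\mathcal H$ consists of the functions

$$\tilde q(x)=q(x)e^{-|x-x_0|^2/2\sigma^2},\qquad q=\sum_jq_j(x-x_0)^j,\qquad J(\tilde q)=\sum_jq_j^2\,j!\,\sigma^{2|j|}<\infty \tag{6}$$

(Steinwart et al., 2006). In particular, $\mathcal H$ is dense in $C(\Omega)$.

Let $V$ be the space of polynomials of degree at most $N$, and let $\bar f$ be the $L^2(\Omega)$ projection of $f$ on $V$. We give $\mathcal F$ the complete norm $\|f\|=\|f\|_\infty+\{\lambda J(f)\}^{1/2}$.

**Lemma 1** For $f\in\mathcal F$, we have $|f-\bar f|\le n^{-5}\{\lambda J(f)\}^{1/2}$ on the polydisc $\max_i|\zeta_i|\le2$. The same bound holds for every Taylor coefficient of $f-\bar f$ at a point of $\Omega$. Consequently,

$$\|f\|_{C^2}\le m^C\big[\|f\|_1+\{\lambda J(f)\}^{1/2}\big],$$

and the unit ball of $\mathcal F$ has an $n^{-3}$-net in $\|\cdot\|_\infty$ with at most $\exp(m^C)$ elements.

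**Proof.** Constants belong to $V$, so take $f\in\mathcal H$. By (6) and the Cauchy–Schwarz inequality, $f$ is entire and $|f(\zeta)|\le J(f)^{1/2}e^{|\zeta|^2/\sigma^2}$. Apply Cauchy's estimate on the polydisc dilated by $\sqrt N$. On the original polydisc, the Taylor remainder of order $N$ is then at most

$$J(f)^{1/2}C^NN^{-N/2}\le n^{-6+o(1)}\{\lambda J(f)\}^{1/2}.$$

The function $f-\bar f$ is this remainder minus its projection. By (5), the projection costs a further factor $C^N$. Cauchy's estimate gives the bound on coefficients. The last two claims follow from (5) and $\dim V\le m^C$. ■

**Lemma 2** Let $u$ have degree at most $2N$, and let $\rho>0$. For all $x\in\Omega$ outside a set of volume $Cm^{d+2}\rho$,

$$|u(\zeta)|\le e^{2d}|u(x)|\quad\text{whenever }\max_i|\zeta_i-x_i|\le2\rho .$$

**Proof.** Let $v=\partial^ju$. If $|\partial_iv(x)|>|v(x)|/\rho$, then $x_i$ is within $2N\rho$ of a complex root of the restriction of $v$ to the $i$th coordinate line through $x$. Such points have volume at most $8N^2\rho$. Discard them for all $i$ and $j$. At the remaining points, $|\partial^ju(x)|\le\rho^{-|j|}|u(x)|$ for all $j$. Now sum the Taylor series. ■

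The next lemma finds a polynomial of much lower degree that is small where $u$ is small. We use the one-point case of the theorem of Ohsawa and Takegoshi (1987); see also Demailly (1992, Section 3). If $\phi$ is plurisubharmonic on a ball $\mathbb B\subset\mathbb C^d$ and finite at its center $x_1$, then there is a holomorphic function $q_0$ on $\mathbb B$ with

$$q_0(x_1)=1,\qquad \int_{\mathbb B}|q_0|^2e^{-\phi}\le C_d\operatorname{vol}(\mathbb B)\,e^{-\phi(x_1)}. \tag{7}$$

**Lemma 3** For $\epsilon,\delta\in(0,1)$ there is $c_1>0$ with the following property. Let $u$ be a real polynomial of degree at most $2N$ with $1/2\le\|u\|_\infty\le m^C$. Then some real polynomial $q$ of degree at most $\delta m$ satisfies

$$\|q\|_\infty=1,\qquad \int_{\{|u|\le n^{-\epsilon}\}}|q|\le n^{-c_1}.$$

**Proof.** Choose $x_1\in\Omega$ with $|u(x_1)|\ge1/2$. Apply (7) to the ball of radius $m$ about $x_1$, with $\phi=2\gamma\log|u|$ and $\gamma=\delta/\{4(A+13)\}$.

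By (5), $|u|\le(Cm)^{2N}$ on $\mathbb B$. The sub-mean value inequality for $|q_0|^2$ therefore gives

$$|q_0|\le C(Cm)^{2\gamma N}\le n^{\delta/2+o(1)}$$

on the concentric ball of radius $m/2$. Let $q_1$ be the Taylor polynomial of $q_0$ at $x_1$ of degree $k=\lfloor\delta m\rfloor$. On $\Omega$,

$$|q_0-q_1|\le n^{\delta/2+o(1)}(C/m)^k=n^{-\delta/2+o(1)}.$$

Next apply Lemma 2 with $\rho=n^{-\epsilon\gamma/(2d)}$. Suppose that $x$ is outside the exceptional set and $|u(x)|\le n^{-\epsilon}$. Then $|u|\le Cn^{-\epsilon}$ on the polydisc of radius $2\rho$ about $x$. The sub-mean value inequality and (7) give

$$|q_0(x)|^2\le C\rho^{-2d}n^{-2\epsilon\gamma}m^{2d}=Cm^{2d}n^{-\epsilon\gamma}.$$

Take $q=\operatorname{Re}q_1/\|\operatorname{Re}q_1\|_\infty$. The denominator is at least one, and the exceptional set contributes at most $Cm^{d+2}\rho$ to the integral. ■

## Appendix B. Regularity of the Population Solution

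Let $\mathcal T=\{t\in V:\|t\|_\infty\le1/m\}$. For $t\in\mathcal T$,

$$Q_t(f)\ge(2B)^{-1}\|f\|_1+\lambda J(f),\qquad Q_t(0)=1.$$

Hence minimizers exist, and by strict convexity they differ only in their intercepts. Also $\|f_t\|_1\le2B$ and $\lambda J(f_t)\le1$. Lemma 1 gives $\|f_t\|_{C^2}\le m^C$ and $\|f_t-\bar f_t\|_\infty\le n^{-5}$.

Since $\mathcal H$ is dense in $C(\Omega)$ and $\mathcal P(B)$ is compact, there is $g_0\in\mathcal H$ with

$$\|g_0\|_\infty\le1,\qquad \int(p_+-p_-)g_0\ge\|p_+-p_-\|_1-\frac1{4B}\ge\frac1B, \tag{8}$$

and with $J(g_0)$ bounded in terms of $d,\sigma,B$. The minimal hinge risk is $1-\|p_+-p_-\|_1$. Comparing $f_t$ with $g_0$ shows that the excess hinge risk of $f_t$ is at most $1/(2B)$ if $\lambda_0$ is small. The excess misclassification risk is at most the excess hinge risk (Zhang, 2004), and for constant classifiers it is at least $1/B$. Thus **$f_t$ is nonconstant and has a zero in $\Omega$**. Since $f_t$ is analytic, its level sets have volume zero.

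Write

$$\ell(f_t+g;z)-\ell(f_t;z)=M_z(g)+T_g(z)+\lambda J(g), \tag{9}$$

where $M_z$ is the linear part and $T_g$ is the remainder from the hinge. By optimality, $EM_Z(g)=0$. Therefore $M_z(g)$ equals $-yI\{yf_t(x)<1\}g(x)$ minus its mean. The remainder satisfies

$$0\le T_g(z)\le|g(x)|\,I\{|f_t(x)-y|\le|g(x)|\}.$$

Define the excess objective, the near-margin set and its volume by

$$\mathcal E_t(g)=Q_t(f_t+g)-Q_t(f_t),\qquad \mathcal M_t(c)=\bigcup_{y=\pm1}\{|\bar f_t-y|\le c\},\qquad \mu_t(c)=\operatorname{vol}\mathcal M_t(c).$$

For $\|g\|_\infty\le c$ and $c\ge n^{-4}$, equation (9) gives

$$\lambda J(g)\le\mathcal E_t(g)\le2B\int_{\mathcal M_t(2c)}|g|+J(g). \tag{10}$$

Finally, let $t$ and $t'=t+w$ belong to $\mathcal T$. The inequalities $Q_{t'}(f_{t'})\le Q_{t'}(f_t+g)$ and $Q_t(f_t)\le Q_t(f_{t'})$ imply

$$\langle w,g\rangle\le\mathcal E_t(g)+\langle w,\bar f_{t'}-\bar f_t\rangle\qquad\text{for all }g\in\mathcal F. \tag{11}$$

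We call $(P,t)$ **$\epsilon$-regular** if $t\in\mathcal T$ and the following hold.

- **(R1)** $\mathcal E_t(g)\ge n^{-\epsilon}\|g\|^2-n^{-3}$ whenever $\|g\|\le1/8$.
- **(R2)** For $y\in\{-1,0,1\}$, and $F$ equal to $\Omega$ or one of its facets, $|f_t-y|+|\nabla_Ff_t|\ge n^{-\epsilon}$ on $F$. Here $\nabla_F$ is the gradient along $F$.

**Theorem 1** Let $\epsilon\in(0,1)$ and $L>0$, and let $t$ be the Gaussian tilt of (4). For every $P\in\mathcal P(B)$, the pair $(P,t)$ is $\epsilon$-regular with probability $1-O(m^{-L})$.

**Proof.** Except with probability $e^{-m}$, we have $\|t\|_2\le\tau m^{d+1}$. Then $t\in\mathcal T$, because $\|t\|_\infty\le(N+1)^d\|t\|_2$. All events below are intersected with $\mathcal T$. Conditionally on its coset modulo a subspace $U\subset V$, the tilt is an isotropic Gaussian vector of scale $\tau$ along $U$.

*Step 1: quadratic growth.* Let $\Psi(t)=\sup\{\langle t,f\rangle-Q_0(f):\|f\|\le m^C\}$, where the radius exceeds $\|f_t\|+1$ for all $t\in\mathcal T$. The function $\Psi$ is convex and $E\Psi(t)^2\le m^C$. For $0<r\le\tau$, a shift of the Gaussian density and the Cauchy–Schwarz inequality give

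$$E\{\Psi(t+r\varphi_j)+\Psi(t-r\varphi_j)-2\Psi(t)\}\le m^C\{4\cosh(r^2/\tau^2)-4\}^{1/2}\le m^Cr^2/\tau^2 .$$

These second differences are nonnegative. Put $\Gamma=m^{C+L}/\tau^2$. By Markov's inequality, with probability $1-O(m^{-L})$ they are at most $\Gamma r^2$ for all $|j|\le N$ and all dyadic $r\in[n^{-3},\tau]$.

Let $\|g\|\le1$ and $a_g=\max_{|j|\le N}|\langle\varphi_j,g\rangle|$. Use $f_t+g$ in one of the two shifted suprema and $f_t$ in the other. This gives

$$ra_g\le\mathcal E_t(g)+\Gamma r^2.$$

Choosing $r\in(a_g/4\Gamma,\,a_g/2\Gamma]$ shows that either $a_g^2\le8\Gamma\mathcal E_t(g)$ or $a_g\le4\Gamma n^{-3}$. Lemma 1 gives $\|g\|^2\le m^C\{a_g^2+\lambda J(g)\}$. Together with the lower bound in (10), this proves (R1).

*Step 2: no flat regions.* We claim that, for any $\epsilon'\in(0,1)$ and $L'\ge1$,

$$\mu_t(n^{-\epsilon'})\le m^{-L'} \tag{12}$$

except with probability bounded by a negative power of $n$.

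Set $\rho=m^{-L'-d-3}$, $\delta'=\epsilon'/\{4(L'+d+3)\}$ and $k=\lfloor\delta'm\rfloor$. Suppose (12) fails. By Lemma 2, there are $y=\pm1$ and a point $x_0$ in a fixed grid of mesh $\rho$ such that $|\bar f_t-y|\le e^{2d}n^{-\epsilon'}$ on the polydisc of radius $\rho$ about $x_0$. All Taylor coefficients of $\bar f_t-y$ at $x_0$ of order at most $k$ are then bounded by

$$e^{2d}\rho^{-k}n^{-\epsilon'}\le n^{-\epsilon'/2}.$$

There are $n^{o(1)}$ pairs $(x_0,y)$. Fix one, and let $S\subset\mathcal T$ be the set of tilts for which these coefficients are at most $n^{-\epsilon'/2}$.

Let $w_j\in V$ represent the $j$th Taylor coefficient at $x_0$, viewed as a functional on $V$. By (5), $\|w_j\|_2\le C^m$. Let $U$ be the span of the $w_j$ with $|j|\le k$.

Consider a coset of $U$ that meets $S$, and fix $t$ in the intersection. Any other point of the intersection is $t'=t+w$ with $w=\sum_j\omega_jw_j$. Here $|\omega_j|=|\langle w,(\cdot-x_0)^j\rangle|\le1$. Hence

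$$|\langle w,\bar f_{t'}-\bar f_t\rangle|\le m^Cn^{-\epsilon'/2}.$$

Put $c=n^{-\epsilon'/4}$ and $u=\bar f_t^2-1$. Since $f_t$ has a zero, $\|u\|_\infty\ge1/2$. Also $|u|\le n^{-\epsilon'/5}$ on $\mathcal M_t(2c)$. Lemma 3 provides a polynomial $q$ of degree at most $k$, not depending on $t'$, with

$$\|q\|_\infty=1,\qquad\int_{\mathcal M_t(2c)}|q|\le n^{-c_1}.$$

By (5) and (6), $J(\tilde q)\le C^kk!\le n^{\delta'+o(1)}$. Applying (10) and (11) with $g=\pm c\tilde q$ gives, for some $c_2>0$,

$$|\langle w,\tilde q\rangle|\le2Bn^{-c_1}+cn^{\delta'+o(1)}+m^Cn^{-\epsilon'/4}\le n^{-c_2}. \tag{13}$$

It remains to check that (13) defines a thin slab in $U$. Since $\|q\|_\infty=1$, some coefficient of $q$ has modulus at least $m^{-C}$. Since $q=\tilde q\,e^{|x-x_0|^2/2\sigma^2}$, the same is true of some Taylor coefficient of $\tilde q$ of order at most $k$. By Lemma 1, $|\langle w_j,\tilde q\rangle|\ge m^{-C}$ for that $j$. The functional $\langle\cdot,\tilde q\rangle$ therefore has norm at least $C^{-m}$ on $U$.

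Thus $S$ has conditional probability at most $C^mn^{-c_2}/\tau=n^{-c_2+o(1)}$ in every coset. This proves (12).

*Step 3: a linear bound on the near-margin volume.* We first record a consequence of (11). Fix $x\in\Omega$, a level $y$, a set $I\subset\{1,\dots,d\}$ and $c\ge n^{-2}$. Let $w_0$ and $w_i$, $i\in I$, now represent the value and the $i$th partial derivative at $x$. Their norms are at most $m^C$.

Suppose that $t'-t=w=\sum_i\omega_iw_i$, and that both tilts satisfy

$$|\bar f(x)-y|\le c,\qquad |\partial_i\bar f(x)|\le c\quad(i\in I). \tag{14}$$

Take $g=\tilde q$ in (6), centered at $x$, where $q$ is affine with coefficients $4c\operatorname{sign}\omega_i$. Then $\langle w,g\rangle\ge3c\sum_i|\omega_i|$ by Lemma 1. The last term of (11) is at most $2c\sum_i|\omega_i|$. Also $\|g\|_\infty\le4(d+1)c$ and $J(g)\le Cc^2$. With $\beta=2^{d+3}$, inequalities (10) and (11) yield

$$\sum_i|\omega_i|\le C\{\mu_t(\beta c)+c\}. \tag{15}$$

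On each coset, the conditional density of the coordinates $\omega_i$ is at most $(m^C/\tau)^{|I|+1}$.

Let $\kappa=n^{-\epsilon/(d+3)}$. By Step 2 we may restrict to tilts with $\mu_t(\beta\kappa)\le m^{-L'}$, where $L'$ is as large as we wish. Fix dyadic numbers $c\in[n^{-2},\kappa]$ and $v\in[n^{-2},2]$, a point $x$, and $y=\pm1$. Consider the event

$$|\bar f_t(x)-y|\le c,\qquad |\partial_1\bar f_t(x)|\le\kappa,\qquad \mu_t(\beta c)+c\le v.$$

Work in a coset of $\operatorname{span}(w_0,w_1)$. By (15) with $I=\{1\}$ and tolerance $\kappa$, the $\omega_1$-projection of the event has diameter at most $Cm^{-L'}$. By (15) with $I=\emptyset$ and tolerance $c$, each section with $\omega_1$ fixed has diameter at most $Cv$. The event therefore has probability at most $m^{C+2b-L'}v$.

Integrate over $x$, apply Markov's inequality, and take a union over the $O(\log^2n)$ pairs $(c,v)$. For $L'$ large, with probability $1-O(m^{-L})$,

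$$\operatorname{vol}\{x\in\mathcal M_t(c):|\partial_1\bar f_t(x)|\le\kappa\}\le\frac{\mu_t(\beta c)+c}{2\beta}$$

for all these $c$. The rest of $\mathcal M_t(c)$ has volume at most $4Nc/\kappa$, because $\bar f_t$ has at most $N$ monotone pieces on each line. Consequently,

$$\frac{\mu_t(c)}c\le\frac{5N}\kappa+\frac12\,\frac{\mu_t(\beta c)}{\beta c}.$$

For $c>\kappa$, we trivially have $\mu_t(c)/c\le1/\kappa$. Iteration and monotonicity give

$$\mu_t(c)\le20Nc/\kappa\qquad\text{for all }c\ge n^{-2}. \tag{16}$$

*Step 4: no nearly critical levels.* Let $F$ have dimension $e$, let $I$ index its tangent directions, and put $c=\kappa^{d+2}$. If (R2) fails on $F$, then (14) holds at some point of a fixed grid in $F$ of mesh $c/m^C$. By (15), the probability that this happens while (16) holds is at most

$$(m^C/c)^e\,(m^{C+b}c/\kappa)^{e+1}\le n^{o(1)}\kappa.$$

Summing over $F$ and $y$ proves (R2). ■

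## Appendix C. Regularity for the Ordinary SVM

The hinge loss of a positive example is affine where $f<1$, and that of a negative example is affine where $f>-1$. These two regions cover $\Omega$. A tilt can therefore be cancelled exactly, near the solution, by a small change of the class densities.

**Theorem 2** For $\epsilon\in(0,1)$ and $L>0$, the pair $(P,0)$ is $\epsilon$-regular outside a set of $\Pi$-measure $O(m^{-L})$.

**Proof.** Fix $t\in V$ with $\|t\|_2\le\tau m^{d+1}$. Choose smooth functions $\chi,\chi_0:\mathbb R\to[0,1]$ as follows. The function $\chi$ is one below $-1/2$ and zero above $1/2$. The function $\chi_0$ is one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$.

Given $P$, let $f$ be its untilted solution. Let $\phi$ be the first element of a fixed dense sequence in $V$ with $\|\phi-f\|_\infty\le1/8$. Define

$$u_+=-t\chi(\phi)+\vartheta\chi_0(\phi),\qquad u_-=t\{1-\chi(\phi)\}+\vartheta\chi_0(\phi),$$

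where the number $\vartheta$ makes $\int(u_++u_-)=0$. Since $f$ has a zero and is $m^C$-Lipschitz, $\int\chi_0(\phi)\ge m^{-C}$. Hence (5) gives $\|u_\pm\|_{C^r}\le\tau m^{C_r}$ for every fixed $r$.

Let $P'$ have densities $p_\pm+u_\pm$. The $\varphi_j$ are eigenfunctions of the symmetric operator $\sum_i\partial_i\,x_i(1-x_i)\partial_i$, with eigenvalues $-\sum_ij_i(j_i+1)$. Repeated integration by parts shows that passing from $P$ to $P'$ changes $\xi_{yj}$ by at most

$$d_j=\tau m^C(1+|j|)^{-d-1}.$$

The constraint on the constant coefficients is preserved. Let $\Xi$ be the set where $|\xi_{yj}|\le1-d_j$ for all $y$ and $j$. Then $\Pi(\Xi^c)\le\tau m^C$, and for $P\in\Xi$ the law $P'$ is again of the form (3).

Suppose $\|f'-f\|_\infty\le1/8$. Then $f'<1$ on the support of $u_+$, and $f'>-1$ on the support of $u_-$. Since $u_--u_+=t$,

$$\int u_+[1-f']_++\int u_-[1+f']_+-\langle t,f'\rangle=0.$$

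The objectives of $(P',t)$ and $(P,0)$ thus agree on this neighborhood of $f$. By convexity, they have the same minimizer with smallest intercept. In particular, one pair is $\epsilon$-regular exactly when the other is.

The map $P\mapsto P'$ is injective on $\Xi$. Indeed, $(P',t)$ determines $f$, hence $\phi$, hence $u_\pm$. On each of the countably many sets where $\phi$ is constant, the map translates the coefficients by a summable vector. Such a translation preserves the product uniform measure of any set that it keeps inside the coefficient cube. Therefore

$$\Pi\{(P,0)\text{ is not regular}\}\le\tau m^C+\Pi\{(P,t)\text{ is not regular}\}.$$

The constant $C$ does not depend on $b$, so we may take $b\ge C+L$. Average over the Gaussian tilt conditioned on $\|t\|_2\le\tau m^{d+1}$, and apply Fubini's theorem and Theorem 1. ■

## Appendix D. Large Sample Distributions and Justification of the Resampling Procedure

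**Theorem 3** For every $\delta>0$ there is $\epsilon>0$ such that, for large $n$, every $\epsilon$-regular pair satisfies (P1)–(P3).

**Proof.** Write $f=f_t$ and $\kappa=n^{-\epsilon}$, with $\epsilon$ small. Let $\tilde O(x)$ denote a quantity bounded by $n^{C\epsilon}x$. This notation absorbs powers of $m$.

*Step 1: level sets.* Let $\|g\|\le r\le n^{-1/3}$ and $y\in\{-1,0,1\}$. By Lemma 1, each function $f^{(s)}=f+sg$, $0\le s\le1$, satisfies (R2) with $\kappa/2$ in place of $\kappa$.

Where $|f^{(s)}-y|\le\kappa/4$, some partial derivative has modulus at least $\kappa/(4d)$. Cut the coordinate lines into segments of length $\kappa/m^C$. On a segment containing such a point, that derivative keeps its sign and at least half its size. Hence

$$\operatorname{vol}\{|f^{(s)}-y|\le c\}=\tilde O(c)\qquad\text{for all }c>0. \tag{17}$$

Within distance $2\sqrt r$ of a facet, the same argument applies along tangential lines. That layer contributes $\tilde O(c\sqrt r)$ when $c\le r$.

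Let $\nu_y$ be surface measure on $\{f=y\}$ in the interior of $\Omega$, divided by $|\nabla f|$. Letting $c\to0$ shows that $\nu_y$ has mass $\tilde O(1)$, of which $\tilde O(\sqrt r)$ lies in the boundary layer.

We claim that, for $u$ bounded by one and 1-Lipschitz,

$$\int u\,[I\{f+g>y\}-I\{f>y\}]=\int ug\,d\nu_y+\tilde O(r^{3/2}). \tag{18}$$

Multiply $u$ by a cutoff that vanishes within $\sqrt r$ of the boundary and equals one beyond $2\sqrt r$. Each side changes by $\tilde O(r^{3/2})$, and the Lipschitz constant becomes $O(r^{-1/2})$. Let $\chi$ be a Lipschitz cutoff equal to one on $\{|f-y|\le\kappa/8\}$ and zero on $\{|f-y|\ge\kappa/4\}$, with Lipschitz constant $\tilde O(1)$. By the divergence theorem,

$$\frac d{ds}\int uI\{f^{(s)}>y\}=\int_{f^{(s)}=y}\frac{ug}{|\nabla f^{(s)}|}\,dS=-\int_{f^{(s)}>y}\operatorname{div}\frac{ug\chi\nabla f^{(s)}}{|\nabla f^{(s)}|^2}.$$

The last integrand is $\tilde O(r^{1/2})$ and varies with $s$ by $\tilde O(r^{3/2})$. By (17), the domain varies by a set of volume $\tilde O(r)$. The derivative thus differs from its value at $s=0$ by $\tilde O(r^{3/2})$, which proves (18).

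*Step 2: population expansions.* Define

$$\dot R(g)=\int(p_--p_+)g\,d\nu_0,\qquad H(g,g)=\sum_{y=\pm1}\int p_yg^2\,d\nu_y+2\lambda J(g).$$

For almost every $x$,

$$T_g(x,y)=g(x)\int_0^1[I\{f+sg>y\}-I\{f>y\}](x)\,ds.$$

Applying (18) with multiples of $p_--p_+$ and $p_yg$ gives

$$R(f+g)-R(f)=\dot R(g)+\tilde O(r^{3/2}),\qquad \mathcal E_t(g)=\tfrac12H(g,g)+\tilde O(r^{5/2}). \tag{19}$$

Compare the second expansion with (R1) at $\|g\|=n^{-1/2}$. By homogeneity,

$$\kappa\|g\|^2\le H(g,g)\le\tilde O(1)\|g\|^2\qquad\text{for all }g\in\mathcal F.$$

Thus $H$ is a complete inner product on $\mathcal F$. Define $\psi_n(z)$ and $v$ by

$$H(\psi_n(z),\cdot)=-M_z,\qquad H(v,\cdot)=\dot R.$$

Both have norm $\tilde O(1)$, and $\dot R(\psi_n(z))=-M_z(v)$. Set

$$\eta_n(z)=e_f(z)-R(f)-M_z(v).$$

This function has mean zero and is $\tilde O(1)$.

*Step 3: the variance.* For some constant $c_0$,

$$\eta_n(x,y)=e_f(x,y)+yI\{yf(x)<1\}v(x)-c_0.$$

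On $\{|f|>1\}$, we have $\eta_n(x,\operatorname{sign}f(x))=-c_0$. On $\{|f|<1\}$, we have $\eta_n(x,1)+\eta_n(x,-1)=1-2c_0$.

The second set has volume at least $m^{-C}$, because $f$ has a zero. For the first set, the identity $EM_Z(g_0)=0$ and (8) give

$$1/B\le B\operatorname{vol}\{|f|>1\}+2\{\lambda J(g_0)\}^{1/2}+1/m.$$

Its volume is therefore bounded below if $\lambda_0$ is small. Either $|c_0|\ge1/4$ or $|1-2c_0|\ge1/2$. Since $p_\pm\ge1/B$, it follows that $s_n\ge m^{-C}$.

*Step 4: empirical expansions.* Let $\mathbb P_n=n^{-1}\sum_iG_i\delta_{Z_i}$, where the weights are either all one or standard exponential. Put $r=n^{-1/2}\kappa^{-2}$. For $\|g\|\le r$, equation (17) gives

$$PT_g^2=\tilde O(r^3),\qquad P|e_{f+g}-e_f|=\tilde O(r).$$

Apply Bernstein's inequality on the net of Lemma 1. The maps $g\mapsto M_z(g)$ and $g\mapsto T_g(z)$ are 2-Lipschitz in $\|\cdot\|_\infty$. The indicators are bracketed by shifting the threshold at a net point by $\pm n^{-3}$, and (17) bounds the size of these brackets. With probability $1-O(n^{-3})$, we obtain $\mathbb P_n1=1+\tilde O(n^{-1/2})$ and

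$$\sup_{\|g\|\le1}|\mathbb P_nM(g)|\le m^Cn^{-1/2},\qquad \sup_{\|g\|\le r}|(\mathbb P_n-P)T_g|=\tilde O(n^{-5/4}),$$

$$\sup_{\|g\|\le r}|(\mathbb P_n-P)(e_{f+g}-e_f)|=\tilde O(n^{-3/4}). \tag{20}$$

Let $g^\circ=\mathbb P_n\psi_n$. Then $\|g^\circ\|\le m^Cn^{-1/2}/\kappa\le r/2$. By (9) and (19), uniformly over $\|g\|\le r$,

$$\mathbb P_n\{\ell(f+g)-\ell(f)\}=\tfrac12H(g-g^\circ,g-g^\circ)-\tfrac12H(g^\circ,g^\circ)+\tilde O(n^{-5/4}).$$

We now use the convexity argument of Hjort and Pollard (1993). On a sphere of radius $\tilde O(n^{-5/8})$ about $g^\circ$, the objective exceeds its value at $g^\circ$. So minimizers exist, and every minimizer $f'$ satisfies

$$\|f'-f-\mathbb P_n\psi_n\|=\tilde O(n^{-5/8}).$$

This proves (P1). Together with (19) and (20), it also gives

$$R(f')=R(f)-\mathbb P_nM(v)+\tilde O(n^{-5/8}), \tag{21}$$

$$\mathbb P_ne_{f'}=R(f)\,\mathbb P_n1+\mathbb P_n\eta_n+\tilde O(n^{-5/8}). \tag{22}$$

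*Step 5: the three statistics.* Take expectations in (21) with unit weights. The exceptional event contributes $\tilde O(n^{-3})$, so $D_0=R(f)+\tilde O(n^{-5/8})$. Equation (22) now gives the expansion of $W$, and (20) gives that of $\hat D-R(\hat f)$.

For cross-validation, let $\mathbb P_{(k)}$ and $\mathbb P_{(-k)}$ be the empirical laws of the $k$th fold and of its complement. Step 4 applies to both, since their sizes are of order $n$. Hence

$$\hat{\mathcal D}=K^{-1}\sum_k\{\mathbb P_{(k)}e_f-\mathbb P_{(-k)}M(v)\}+\tilde O(n^{-5/8}).$$

In each of the two sums, every observation has total weight $1/n+O(n^{-2})$. This gives the expansion of $\mathcal W$. Next, (22) with exponential weights and with unit weights gives

$$W^*=n^{-1/2}\sum_i(G_i-1)(\eta_i-\bar\eta)+\tilde O(n^{-1/8}).$$

All these expansions fail with probability $O(n^{-3})$. By Markov's inequality, the conditional failure probability for $W^*$ is at most $1/n$ outside a set of samples of probability $O(n^{-2})$. By Hoeffding's inequality, the sample variance of the $\eta_i$ is $s_n^2+\tilde O(n^{-1/2})$ outside a set of the same order.

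The Berry–Esseen theorem and Step 3 now bound all three Kolmogorov distances by $\tilde O(n^{-1/8})$. Each $\hat q_\alpha/s_n$ therefore lies between the normal quantiles of levels $\alpha\pm\tilde O(n^{-1/8})$, so the coverage error of (2) is also $\tilde O(n^{-1/8})$. Choosing $\epsilon$ with $C\epsilon<\delta$ completes the pro. ■

**Theorem 4** Statements (i), (ii) and (iii) of Section 3.3 hold.

**Proof.** Statement (i) follows from Theorems 2 and 3, and statement (iii) from Theorems 1 and 3, since $L$ is arbitrary in Theorems 1 and 2.

For (ii), apply Theorem 2 at the sample sizes $2^k$ to each $\lambda\in\Lambda\cap[2^{-kA},\lambda_0]$. There are polynomially many such values in $k$, so the exceptional probabilities are summable when $L$ is large. By the Borel–Cantelli lemma, almost every $P$ is $\epsilon$-regular at all these values for all large $k$.

When $t=0$, the solution, the excess objective and the norm do not depend on $n$ once $\lambda$ is fixed. Thus $\epsilon$-regularity at $2^k$ implies $2\epsilon$-regularity at every $n\in(2^{k-1},2^k]$. Theorem 3 finishes the proof. ■
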